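# A SHORT PROOF OF SEMI-SIMPLE OPTIMALITY FOR CONSTRAINED SEMI-MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The average reward of a semi-Markov decision process is to be maximized under a bound on one average cost. The states are finite in number, the actions form a compact metric space, the data are continuous, the mean sojourn times are positive, and each non-randomized stationary policy has a single recurrent class. Beutler and Ross showed that if some such policy meets the bound strictly, then there is an optimal stationary policy that randomizes in at most one state, and there between two actions.

We give a short proof, which requires only that some policy meet the bound. Each state-action pair is represented by a point of a Euclidean space, and the best admissible point of the convex hull is written as a convex combination with the fewest terms. A dimension count shows that at most one state is repeated. No multiplier, dynamic programming equation, topology on measures or description of extreme points is used. For affine data, the two bang-bang forms of the optimal policy follow in a few lines.

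CONSTRAINED OPTIMIZATION; SEMI-MARKOV CONTROL; AVERAGE REWARD; CONVEX HULL; LIMITED RANDOMIZATION

## 1. Introduction

In [2], Beutler and Ross carried their study of constrained Markov chains [1] over to semi-Markov decision processes (SMDP). Their main result, Theorem 2.8 of [2], says that for finitely many states and compact actions, under continuity, accessibility and feasibility conditions, one constraint calls for at most one randomization. Their proof solves a dynamic programming equation for each value of a Lagrange multiplier, passes to limits of the maximizing policies at a critical value, and interpolates between the limits. Sennott [15] obtains a policy of the same form for denumerable chains.

Two other routes to such results are known. When the actions are finite in number, one may use linear programming. This is done by Ross [13] for Markov chains and by Feinberg [8] for SMDP; a recent geometric account is [10]. For compact action spaces there is the convex analytic method of Borkar [4], [5], whose semi-Markov framework is set up in [3]. Here one proves that a set of occupation measures is closed and convex, reduces general policies to stationary ones, and identifies the extreme points. The effect of the constraints on the extreme points is then analyzed, typically through Dubins' theorem [7]. A recent version for total rewards is [9]. This method reaches infinite state spaces, which we do not consider.

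We shall see that the theorem of [2] needs neither multipliers nor the theory of occupation measures. Although there may be a continuum of actions, only finitely many numbers attached to an action matter, so the whole argument can be carried out in one Euclidean space. The only results we quote are two textbook properties of convex sets in that space.

The ingredients have earlier sources. The closest is the count of positive variables in a basic solution, which underlies [13]; for finitely many actions our dimension count is a geometric form of it. Representing actions by columns drawn from convex sets goes back to Wolfe and Dantzig [16], and Martin-Löf [11] used an analogous approach for unconstrained irreducible chains with compact action sets. Division by the mean sojourn time is Schweitzer's transformation [14]. The telescoping sum in Lemma 2.4 is standard for state-action frequencies [6], and the shortest convex combination comes from the usual proof of Carathéodory's theorem. Our contribution is to arrange these so that compact actions, semi-Markov timing and history-dependent policies require no separate reductions.

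Section 2 contains the proof. In Section 3 we recover the bang-bang results of [2], Section 3. The application to flow control in [2] is not revisited.

The model is that of [2]. The *state space* $S$ is finite and the *action space* $\mathscr A$ is a compact metric space. At epoch $k=0,1,\dots$ the state $X_k$ is observed, an action $A_k$ is chosen, and a sojourn of length $\tau_k\ge 0$ follows. Given the past and $(X_k,A_k)=(x,a)$, the law of $(X_{k+1},\tau_k)$ depends only on $(x,a)$. We put
$$P_{xy}(a)=P[X_{k+1}=y\mid X_k=x,A_k=a],\qquad \tau(x,a)=E[\tau_k\mid X_k=x,A_k=a].$$
The *reward* and *cost* of epoch $k$ are
$$C_k=c_0(X_k,A_k)+\tau_k\,c(X_k,A_k),\qquad D_k=d_0(X_k,A_k)+\tau_k\,d(X_k,A_k).$$

A *policy* $u$ draws $A_k$ from a distribution that may depend measurably on $X_k$ and on all earlier states, actions and sojourn times. It is *stationary* if this distribution is a fixed function of $X_k$, and *simple* if in addition it is always a point mass. A stationary policy is *semi-simple* if it uses one action in each state, with the possible exception of one state in which it randomizes between two.

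Let $E^x_u$ denote expectation under $u$ with $X_0=x$. The *average reward* and *average cost* are
$$R_x(u)=\liminf_n\frac{E^x_u\sum_{k<n}C_k}{E^x_u\sum_{k<n}\tau_k},\qquad K_x(u)=\limsup_n\frac{E^x_u\sum_{k<n}D_k}{E^x_u\sum_{k<n}\tau_k}.\tag{1.1}$$
Fix a real number $\alpha$, and let $U_0$ consist of the policies with $K_x(u)\le\alpha$ for every $x$. A member of $U_0$ is *constrained optimal* if it maximizes $R_x$ over $U_0$ for every $x$.

## 2. The semi-simple optimal policy

We state the hypotheses, introduce a convex set, and relate that set first to stationary policies and then to arbitrary ones. The following two conditions hold throughout.

**Hypothesis 2.1.** The functions $P_{xy}(a)$, $\tau(x,a)$, $c_0(x,a)$, $c(x,a)$, $d_0(x,a)$ and $d(x,a)$ are finite and continuous in $a$, and $\tau(x,a)>0$.

**Hypothesis 2.2.** For every simple policy $g$, the matrix $(P_{xy}(g(x)))$ has a state that can be reached from all states.

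These are Hypotheses 2.1–2.3 of [2], together with the continuity of the transition probabilities assumed in its introduction. The state in Hypothesis 2.2 may depend on $g$.

Put $\bar C=c_0+\tau c$ and $\bar D=d_0+\tau d$. By conditioning on $(X_k,A_k)$, we may replace $C_k$, $D_k$ and $\tau_k$ in (1.1) by the values of $\bar C$, $\bar D$ and $\tau$ at $(X_k,A_k)$. Define the *drift* $b(x,a)\in\mathbb R^S$ by $b_y(x,a)=P_{xy}(a)-\delta_{xy}$, and let
$$v(x,a)=\frac{\bigl(b(x,a),\ \bar C(x,a),\ \bar D(x,a)\bigr)}{\tau(x,a)}\in\mathbb R^S\times\mathbb R\times\mathbb R.\tag{2.1}$$
Let $V$ be the convex hull of $v(S\times\mathscr A)$, and set
$$V_0=\{(\beta,\rho,\kappa)\in V:\ \beta=0,\ \kappa\le\alpha\}.$$

In a Euclidean space, the convex hull of a compact set is compact ([12], Theorem 17.2), so $V$ and $V_0$ are compact. Moreover, a closed convex set is the intersection of the closed half-spaces containing it ([12], Theorem 11.5). Hence $V$ contains the mean of $v$ under any probability measure on $S\times\mathscr A$.

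Suppose that a point of $V$ with zero drift is written as
$$(0,\rho,\kappa)=\sum_{i=1}^{j}\lambda_i\,v(x_i,a_i),\qquad \lambda_i>0,\quad\sum_{i=1}^j\lambda_i=1.\tag{2.2}$$
Put
$$T=\{x_1,\dots,x_j\},\qquad w_i=\frac{\lambda_i}{\tau(x_i,a_i)},\qquad \nu(x)=\sum_{i:\,x_i=x}w_i .$$
We associate a stationary policy $f$ with (2.2). In a state $x\in T$, it selects an index $i$ having $x_i=x$ with probability $w_i/\nu(x)$, and applies $a_i$. Outside $T$ it applies any one fixed action.

**Lemma 2.3.** This policy satisfies $R_x(f)=\rho$ and $K_x(f)=\kappa$ for every $x\in S$.

*Proof.* Let $P_f$ be the transition matrix of the chain $\{X_k\}$ under $f$, and let $\varphi_f(x)$ be the mean of $\varphi(x,\cdot)$ over the action chosen by $f$ at $x$. Regard $\nu$ as a row vector. By construction, $\nu\varphi_f=\sum_i w_i\varphi(x_i,a_i)$ for every function $\varphi$. Thus (2.2) says that
$$\nu P_f=\nu,\qquad \nu\bar C_f=\rho,\qquad \nu\bar D_f=\kappa,\qquad \nu\tau_f=1.\tag{2.3}$$

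Apply Hypothesis 2.2 to a simple policy that picks, in each state, one of the actions used by $f$. Its transitions are all possible under $f$, so some state $o$ can be reached from all states under $P_f$. If $P_fh=h$, the chain cannot leave the set where $h$ is largest, nor the set where $h$ is smallest. Both sets contain $o$, so $h$ is constant. Hence $P_f-I$ has nullity one, and the only invariant probability vector is $\nu/\sum_y\nu(y)$.

Fix the initial state, and let $p_n$ be the average of the laws of $X_0,\dots,X_{n-1}$. The entries of $p_nP_f-p_n$ are at most $1/n$ in absolute value. Every limit point of $p_n$ is therefore invariant, and $p_n\to\nu/\sum_y\nu(y)$. The ratios in (1.1) are $(p_n\bar C_f)/(p_n\tau_f)$ and $(p_n\bar D_f)/(p_n\tau_f)$. By (2.3) they tend to $\rho$ and $\kappa$. ∎

Conversely, no policy that meets the constraint does better than $V_0$.

**Lemma 2.4.** If $u$ is any policy and $K_x(u)\le\alpha$, then $V_0$ contains a point $(0,\rho,\kappa)$ with $\rho\ge R_x(u)$.

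*Proof.* Put
$$t_n=E^x_u\sum_{k<n}\tau(X_k,A_k),\qquad z_n=\frac1{t_n}\,E^x_u\sum_{k<n}\tau(X_k,A_k)\,v(X_k,A_k).$$
The point $z_n$ is a mean of $v$ with non-negative weights of total mass one, so $z_n\in V$. Its last two coordinates are the ratios in (1.1). Its coordinate $y\in S$ is
$$\frac1{t_n}\sum_{k<n}\bigl(P^x_u[X_{k+1}=y]-P^x_u[X_k=y]\bigr)=\frac{P^x_u[X_n=y]-\delta_{xy}}{t_n},$$
which tends to zero because $t_n\ge n\min\tau$ and $\min\tau>0$. Any limit point of $\{z_n\}$ in the compact set $V$ has the required properties. ∎

It remains to assume that the constraint can be met. Hypothesis 2.7 of [2] asks for a simple policy with average cost strictly below $\alpha$. A weaker condition suffices here.

**Hypothesis 2.5.** $K_x(u)\le\alpha$ for some policy $u$ and some state $x$.

**Theorem 2.6.** Under Hypotheses 2.1, 2.2 and 2.5, there is a semi-simple constrained optimal policy $f$. Its average reward and cost do not depend on the initial state, and $R_x(f)\ge R_x(u)$ for every state $x$ and policy $u$ with $K_x(u)\le\alpha$.

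*Proof.* By Lemma 2.4 the compact set $V_0$ is not empty. Let $z^*=(0,\rho^*,\kappa^*)$ maximize $\rho$ over $V_0$. Write $z^*$ in the form (2.2) with $j$ as small as possible, and let $f$ be the associated policy. By Lemma 2.3, $R_x(f)=\rho^*$ and $K_x(f)=\kappa^*\le\alpha$ for all $x$. By Lemma 2.4, $R_x(u)\le\rho^*$ whenever $K_x(u)\le\alpha$. So $f$ is constrained optimal, and it will be semi-simple if
$$j\le|T|+1.\tag{2.4}$$
Indeed, every state of $T$ occurs among $x_1,\dots,x_j$, and (2.4) leaves room for only one repetition.

The points $v_i=v(x_i,a_i)$ are affinely independent. Otherwise $\sum\theta_iv_i=0$ and $\sum\theta_i=0$ for some $\theta\ne0$. Replacing $\lambda$ by $\lambda-s\theta$, where $s=\min\{\lambda_i/\theta_i:\theta_i>0\}$, would then shorten (2.2).

If $y\notin T$, the $y$-coordinate of each $v_i$ is $P_{x_iy}(a_i)/\tau(x_i,a_i)\ge0$. By (2.2) a positive combination of these numbers is zero, so each is zero. Also, the coordinates of every drift add up to zero. Hence all the $v_i$ lie in the linear space
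$$L=\Bigl\{(\beta,\rho,\kappa):\ \beta_y=0\text{ for }y\notin T,\ \ \sum_y\beta_y=0\Bigr\},\qquad \dim L=|T|+1.$$

If (2.4) failed, the $v_i$ would be the vertices of a simplex of full dimension in $L$. Since all $\lambda_i>0$, the point $z^*$ would be interior to this simplex relative to $L$. For small $\varepsilon>0$ the point $(0,\rho^*+\varepsilon,\kappa^*)$ of $L$ would then lie in the simplex, and hence in $V_0$. This contradicts the choice of $\rho^*$. ∎

*Remark.* Suppose there are $q$ costs, each as in Hypothesis 2.1, and that some policy meets all $q$ bounds from some initial state. Give $v$ one coordinate for each cost. The lemmas are unchanged and $\dim L=|T|+q$, so the same proof gives $j\le|T|+q$. Some optimal stationary policy therefore uses at most $|S|+q$ state-action pairs. This is the bound known for Markov chains from [13] and [5].

*Remark.* Under Hypothesis 2.5 a Lagrange multiplier need not exist. Take one state, $\mathscr A=[0,1]$, $\tau=1$, $\bar C=a$, $\bar D=a^2$ and $\alpha=0$. The only feasible stationary policy uses $a=0$, which maximizes $a-\omega a^2$ for no $\omega\ge0$.

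## 3. Affine structures

The representation (2.2) also explains the bang-bang results of [2]. The relevant assumption can be stated directly in terms of $v$.

**Hypothesis 3.1.** $\mathscr A=[0,\bar a]$, and $v(x,\cdot)$ is affine for each $x\in S$.

This is implied by Hypothesis 3.1 of [2]. There $c_0=d_0=0$, while $c$, $d$ and
$$\hat P_{xy}(a)=\delta_{xy}+m\,\frac{b_y(x,a)}{\tau(x,a)}$$
are affine in $a$, with $m$ a positive constant. The coordinates of $v$ are then $(\hat P_{xy}-\delta_{xy})/m$, $c$ and $d$. The next statement therefore contains Theorem 3.3 and Corollaries 3.4 and 3.5 of [2].

**Corollary 3.2.** Under Hypotheses 2.1, 2.2, 2.5 and 3.1, there are constrained optimal policies of both the following kinds:

(i) a semi-simple policy that uses only the actions $0$ and $\bar a$;

(ii) a simple policy whose action is $0$ or $\bar a$ in all states but at most one.

*Proof.* Each $v(x,a)$ lies on the segment from $v(x,0)$ to $v(x,\bar a)$. So $z^*$ has a representation (2.2) with all $a_i\in\{0,\bar a\}$, and we take a shortest one of this kind. The proof of (2.4) still applies, because the shortening step introduces no new actions. The associated policy, with action $0$ outside $T$, is optimal by Lemmas 2.3 and 2.4. This gives (i).

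If no state is repeated, the same policy gives (ii). Otherwise we may suppose that $x_1=x_2$. Then
$$\lambda_1v(x_1,a_1)+\lambda_2v(x_1,a_2)=(\lambda_1+\lambda_2)\,v\Bigl(x_1,\frac{\lambda_1a_1+\lambda_2a_2}{\lambda_1+\lambda_2}\Bigr).$$
Merging these two terms gives a representation of $z^*$ with no repeated state and with at most one action outside $\{0,\bar a\}$. Its associated policy, again with action $0$ outside $T$, is simple, and is optimal by the same two lemmas. ∎
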